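# Which Neurons Can Outliers Destroy? Learning Single-Layer ReLU Networks Beyond the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe outputs of a single-layer ReLU network with Gaussian input, each replaced by an arbitrary outlier with probability $1-p$. The known guarantee for this model needs nonnegative biases and $p>2/3$. We determine what can be recovered when these conditions fail. For nonnegative biases and every $p>1/2$, outliers can make a set of neurons simultaneously unrecoverable if and only if those neurons are jointly silent with probability at least $2-1/p$. An algorithm using $O(\log d)$ samples and time nearly linear in the width $d$ attains this threshold for every weight matrix. It flags the affected neurons and estimates the bias and norm of every other neuron within a dimension-free factor. For orthogonal rows, the worst-case number of destroyed neurons is exactly $\lfloor\log_2\frac{p}{2p-1}\rfloor$. A second polynomial-time algorithm attains the same threshold for arbitrary biases, without flags, even when every neuron fires far less often than outliers occur.

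## 1 Introduction

A generative network represents a distribution as the image of Gaussian noise. The simplest nonlinear example is one layer of rectified linear units (ReLUs). Its parameters are unusually exposed to outliers: a neuron shows its scale only when it fires, whereas an outlier can be positive in all coordinates at once. A modest fraction of outliers can therefore outvote the clean data at every neuron. We ask how much of the network is really lost when this happens.

We first recall the closest work. Wu et al. (2019) learn the layer from clean samples when the biases are nonnegative, and Bhattacharyya et al. (2025) treat more general censoring without outliers. Bulusu et al. (2022) add outliers and estimate each bias and row norm from its own coordinate with a median filter. Their assumptions, nonnegative biases and a clean fraction $p>2/3$, make the inliers a majority of the positive entries in each coordinate. They leave negative biases open.

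Robust estimation from incomplete data uses a similar condition. Hu and Reingold (2021) require each coordinate to be observed in a constant factor more samples than there are outliers. See also Ma et al. (2024), and Liu et al. (2026) for halfspace truncation with few outliers. Past the breakdown point, the usual remedy is a list of candidates (Charikar et al., 2017; Diakonikolas et al., 2023). We instead ask which parameters the data still determine. To our knowledge, this has not been studied for ReLU networks.

Our contributions are as follows.

- *Nonnegative biases:* For every $p>1/2$ and every weight matrix, we recover all neurons outside a flagged set. That set is silent with probability at least $2-1/p-\eta$, where $\eta>0$ is arbitrarily small (Theorem 1).
- *Arbitrary biases:* We obtain the same bound on the set of lost neurons in polynomial time, with no lower bound on firing rates (Theorem 2).
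- *Number of lost neurons:* Under a spectral bound on the correlations, the loss does not grow with the width (Corollary 1).
- *Lower bound:* In every network, every set that is silent with probability at least $2-1/p$ can be destroyed (Theorem 3).

The lower bound is a standard two-point argument (Chen et al., 2018), of the kind used for equivariant estimators by Davies and Gather (2005). The main point is that it is the only obstruction, also for efficient algorithms.

## 2 Neuron Recovery Problem

Let $W\in\mathbb R^{d\times m}$ have nonzero rows $W_i$, and let $b\in\mathbb R^d$. For $z\sim\mathcal N(0,I)$, put $y=Wz+b$ and $x=\mathrm{ReLU}(y)$, and let $P=\mathcal D(W,b)$ be the law of $x$. Neuron $i$ has scale $\sigma_i=\|W_i\|$ and firing probability $\alpha_i=\Phi(b_i/\sigma_i)$. A set $S$ of neurons is *silent* when $x_S=0$. The correlation matrix $R$ of $y$ has operator norm $1\le\|R\|\le d$.

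Samples are drawn independently from $pP+(1-p)\mathcal D_{\rm out}$. Here $p\in(1/2,1]$ is known and $\mathcal D_{\rm out}$ is arbitrary. We replace any negative entries by zero. Throughout,
$$s=2-1/p,\qquad 0<\eta\le 2p-1 .$$

**Definition 1.** A pair $(\hat b_i,\hat\sigma_i)$ *$K$-recovers* neuron $i$ if
$$\frac{\hat\sigma_i}{\sigma_i},\ \frac{\Phi(\hat b_i/\hat\sigma_i)}{\alpha_i}\in[1/K,K]\qquad\text{and}\qquad |(\hat b_i)_+-(b_i)_+|\le K\sigma_i .$$
Otherwise the neuron is *lost*.

If $b_i,\hat b_i\ge0$ and $K\ge2$, the condition on firing probabilities is automatic. For a negative bias it controls $b_i/\sigma_i$. As usual in breakdown theory, the issue is whether the error stays bounded. Angles between rows are bounded anyway, so we do not estimate them.

For a batch of $N$ samples, $\hat Q(A)$ is the fraction lying in $A$. The fraction that lie in $A$ and are inliers is $\hat P(A)$, so $\mathbb E\hat P(A)=pP(A)$. Running times count real arithmetic operations and evaluations of standard functions. The letter $C$ denotes absolute constants.

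## 3 Robust Estimation Algorithms

Suppose first that $b\ge0$. A single coordinate then leaves at most two plausible scales. Pairs of coordinates tie all unresolved choices to one bit. A sequential test either finds this bit or certifies that the neurons involved are often jointly silent.

**Algorithm 1 (nonnegative biases).** Put $\zeta=\eta/100$. Steps 1 and 2 use one batch of $N$ samples, and Step 3 uses a second.

1. *Scales.* For neuron $i$, form the candidates $(\beta,\sigma)=(u,v-u)$, where $0<u<v$ are observed values of $x_i$. A candidate is *feasible* if, for every interval $J$,
$$p\,\mathcal D(\sigma,\beta)(J)\le\hat Q(x_i\in J)+\zeta .$$
Let the *low* and *high* candidates be feasible ones of least and greatest scale, $\sigma_i^{\rm lo}$ and $\sigma_i^{\rm hi}$. If $\sigma_i^{\rm hi}\le\zeta^{-8}\sigma_i^{\rm lo}$, output the low candidate. Otherwise call $i$ *ambiguous* and set
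$$\tau_i=\sqrt{\sigma_i^{\rm lo}\sigma_i^{\rm hi}},\qquad A_i({\rm lo})=[0,\tau_i],\qquad A_i({\rm hi})=\{0\}\cup(\tau_i,\infty).$$
To *fix* a label for $i$ means to output the corresponding candidate.

2. *Linking.* For labels $(c_i,c_j)$, let $U=\{x_i\in A_i(c_i),\,x_j\in A_j(c_j)\}$. The pair is *admissible* if $\hat Q(U)\ge p-3\zeta$ and both $\hat Q(U\cap\{x_i>0\})$ and $\hat Q(U\cap\{x_j>0\})$ are at least $p/2-3\zeta$.

   Maintain a set $F$ with a labeling $c$, and write $\bar c$ for the opposite labeling. Start with the first ambiguous neuron, labeled arbitrarily. For each further ambiguous $j$, pick any $i\in F$ and inspect the admissible pairs for $(i,j)$.
   - If they agree at $j$, fix that label.
   - Otherwise, if they agree at $i$, fix on $F$ whichever of $c,\bar c$ matches, and restart with $F=\{j\}$.
   - Otherwise add $j$ to $F$, choosing $c_j$ so that $(c_i,c_j)$ is admissible.

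3. *Testing.* Let $F_k$ consist of the first $k$ elements of $F$. Let $T_k(c)$ be the event that both of the following hold.
   - No neuron of $F_k$ labeled low by $c$ exceeds its threshold $\tau_i$.
   - Among those labeled high, either all are zero or some neuron exceeds its threshold.

   At the first $k$ for which one of $\hat Q(T_k(c))$ and $\hat Q(T_k(\bar c))$ is below $p-4\zeta$, fix the other labeling on all of $F$ and set $F=\emptyset$. Return $F$ as the flagged set.

With negative biases there may be many plausible scales. Outliers can also inflate a firing rate until the clean values look like a negligible tail. We therefore estimate the rates first, and then cancel conflicting samples against each other.

**Algorithm 2 (arbitrary biases).** Given $\lambda\ge\|R\|$, put $\rho=\eta/(2000\lambda)$ and $\omega=\rho^{12}/d^2$. Let $\xi^n\in\{0,1\}^d$ be the firing pattern of sample $n$.

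1. *Rates.* Maximize $\frac1N\sum_n\sqrt{u_n}$, to additive error $4\rho^2$, subject to
$$0\le w_{nn'}\le u_n\le1,\qquad \frac1N\sum_{n'}w_{nn'}\ge(p-\omega)u_n,\qquad \hat a_i=\frac\rho d+\frac1N\sum_nu_n\xi_i^n,$$
$$\frac1{N^2}\sum_{n,n'}w_{nn'}(\xi^n-\xi^{n'})(\xi^n-\xi^{n'})^{\mathsf T}\preceq2\lambda\,\mathrm{diag}(\hat a).\tag{1}$$

2. *Cancellation.* Give each sample mass $1/N$, and put $q_i=\rho^4\hat a_i$. Consider closed intervals $I\subset(0,\infty)$ whose endpoints are observed values. Let $I^*$ be the set of points within distance $\rho^{-15}|I|$ of $I$. While some $i$ and $I$ have remaining mass at least $q_i$ in each of
$$\{x_i\in I\}\quad\text{and}\quad\{x_i>0,\ x_i\notin I^*\},$$
remove mass exactly $q_i$ from each. Samples may be removed fractionally.

3. *Output.* Let $I_i$ be a shortest such interval with remaining mass at least $q_i$ in coordinate $i$. Set $\hat\sigma_i=|I_i|\sqrt{\log(10/\hat a_i)}$. If $\hat a_i<\rho^4$, set $\hat b_i=\hat\sigma_i\Phi^{-1}(\hat a_i)$. Otherwise set $\hat b_i=\min I_i$. If $I_i$ does not exist or has length zero, output $(0,1)$.

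The diagonal scaling in (1) follows the treatment of unbalanced product distributions by Diakonikolas et al. (2019). Spreading weight so that it covers the inliers is an idea of Karmalkar et al. (2019) and Raghavendra and Yau (2020). Step 2 is modeled on the majority vote of Boyer and Moore (1991).

## 4 Bounds on the Set of Lost Neurons

Two propositions describe the preliminary steps.

**Proposition 1.** *Let $b\ge0$ and $N\ge C\eta^{-2}\log(2d/\delta)$. With probability at least $1-\delta/2$, the following hold in Algorithm 1. Every unambiguous neuron is $\zeta^{-10}$-recovered. Every ambiguous neuron has a true label $c_i^*$ whose candidate $\zeta^{-10}$-recovers it, and*
$$\tau_i\ge b_i+\sigma_i/\zeta\ \text{ if }c_i^*={\rm lo},\qquad \tau_i\le\zeta\sigma_i\ \text{ if }c_i^*={\rm hi}.\tag{2}$$
*Step 2 fixes only true labels and ends with $c_F^*\in\{c,\bar c\}$.*

*Proof.* See Section 8. □

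For Algorithm 2, write $a_i=\hat P(x_i>0)$ and $a_S=\sum_{i\in S}a_i$. We work on the event
$$|\hat P(A)-pP(A)|\le\omega\quad\text{for every product of intervals }A\subseteq\mathbb R^d.\tag{3}$$

**Proposition 2.** *Under (3), there is a set $S_0$ with $a_{S_0}\le513\lambda\rho$ such that $\rho^3a_i\le\hat a_i\le\rho^{-2}a_i$ for all $i\notin S_0$.*

*Proof.* See Section 9. □

We can now state the main results.

**Theorem 1.** *Let $b\ge0$ and $N\ge C\eta^{-2}\log(2d/\delta)$. Algorithm 1 runs in time $d\cdot\mathrm{poly}(N)$. With probability at least $1-\delta$, it $K$-recovers every neuron outside the flagged set $F$, where $K=(100/\eta)^{10}$, and*
$$P(x_F=0)\ge 2-1/p-\eta .$$

*Proof.* See Section 10. □

Nothing here depends on the rank, conditioning or row norms of $W$. If $p>2/3$ and $\eta<s-1/2$, then $F$ is empty, because no neuron is silent with probability above $1/2$.

**Theorem 2.** *Let $b$ be arbitrary and $\|R\|\le\lambda\le d$. Algorithm 2 uses $\mathrm{poly}(d,1/\eta,\log(1/\delta))$ samples and time. For $K=(2\lambda/\eta)^C$, with probability at least $1-\delta$, the set $S$ of neurons that it fails to $K$-recover satisfies*
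$$P(x_S=0)\ge 2-1/p-\eta .$$

*Proof.* See Section 11. □

The choice $\lambda=d$ covers every network. A smaller $\lambda$ improves the accuracy and also bounds the number of lost neurons.

**Corollary 1.** *If $\|R\|\le\lambda$ and $\eta<s$, the set $S$ in Theorem 2 satisfies*
$$\sum_{i\in S}\log\frac1{1-\alpha_i}\le\lambda\log\frac1{s-\eta},$$
*and so does the set $F$ in Theorem 1. In particular, if $b\ge0$ and $\eta$ is small enough in terms of $p$ and $\lambda$, then*
$$|F|\le k^*:=\Big\lfloor\lambda\log_2\frac p{2p-1}\Big\rfloor,$$
*and an estimator without flags can lose at most $\lceil k^*/2\rceil$ neurons.*

*Proof.* See Section 12. □

The converse holds network by network and for any sample size.

**Theorem 3.** *Let $(W,b)$ be any network, let $P(x_S=0)\ge2-1/p$, and let $K\ge1$. Form a second network by multiplying the rows and biases in $S$ by $2K^2$. One data distribution is a valid contamination of both. On this distribution:*

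*(a) A procedure that, under each network, $K$-recovers all unflagged neurons with probability at least $1-\delta$ must flag all of $S$ with probability at least $1-2\delta$.*

*(b) Under one of the two networks, a procedure without flags loses at least $\lceil|S|/2\rceil$ neurons of $S$ with probability at least $1/2$.*

*Proof.* See Section 13. □

The two networks have the same correlation matrix, firing patterns and bias signs. For $b\ge0$, Theorems 1 and 3 therefore give an exact characterization: outliers can force all of $S$ to be flagged, for every finite $K$, if and only if $P(x_S=0)\ge2-1/p$. The threshold in Theorem 2 is also optimal, as part (b) shows for one neuron with $\alpha_1=(1-p)/p$.

## 5 Examples

**Orthogonal rows.** Take $\lambda=1$, $b=0$ and $d\ge k^*$. Any $k$ neurons are silent with probability $2^{-k}$, so both counts in Corollary 1 are optimal. The value $2/3$ is the first step of a staircase.

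| Clean fraction $p$ | $(\frac23,1]$ | $(\frac47,\frac23]$ | $(\frac8{15},\frac47]$ | $(\frac{16}{31},\frac8{15}]$ | $(\frac{32}{63},\frac{16}{31}]$ |
|---|---|---|---|---|---|
| Neurons destroyed | 0 | 1 | 2 | 3 | 4 |

Thus 49% outliers destroy at most four neurons, however wide the layer is.

**Coordinatewise rules.** Let $p\le2/3$ and $M>K^2$, and let $H_t$ be the law of $(t|z_i|)_{i\le d}$. The data distributions
$$p\mathcal D(I,0)+\tfrac p2H_M+(1-\tfrac{3p}2)\delta_0\quad\text{and}\quad p\mathcal D(MI,0)+\tfrac p2H_1+(1-\tfrac{3p}2)\delta_0$$
have the same one-dimensional marginals. Any rule that estimates each neuron from its own coordinate loses at least $d/2$ neurons in expectation under one of them.

**Sparse layers.** Take orthogonal rows, $p=0.9$ and $\alpha_i=10^{-3}$. Outliers outnumber each neuron's clean firings by more than 100 to 1. For small $\eta$, Algorithm 2 nevertheless loses at most 117 neurons at any width.

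Flags cannot be required here. Making one bias arbitrarily negative gives a network $P'$ with $pP'\le P$, so a valid procedure would have to flag almost every neuron even on clean data.

## 6 Conclusion

For $p>1/2$, the damage that outliers can do to a ReLU layer is governed by the probability of joint silence, and the sharp threshold $2-1/p$ is attainable in polynomial time. Our guarantees concern bounded error. The factors $K$ are large and unoptimized, and we report no simulations. It remains open whether the dependence of $K$ on $\lambda$ in Theorem 2 can be removed.

## 7 Toolbox

The facts in this section are known. We include short proofs of the particular forms we use.

**Lemma 1 (Vapnik–Chervonenkis inequality).** *Let a class of sets have VC dimension $V\geq1$, and let $N\ge C\epsilon^{-2}(V+\log(1/\delta))$. With probability at least $1-\delta$, every $A$ in the class satisfies $|\hat P(A)-pP(A)|\le\epsilon$.*

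This is the usual inequality, applied to samples marked as inliers or outliers.

**Lemma 2 (Gaussian maxima).** *Let $b\ge0$, $S\neq\emptyset$ and $M=\max_{i\in S}y_i/\sigma_i$. Then $\mathrm{Var}(M)\le1$, and $\Pr(0<M\le\zeta)\le\zeta$ for $0<\zeta\le1/100$.*

*Proof.* The function $M$ is 1-Lipschitz in $z$, so the first claim is the Gaussian Poincaré inequality.

The second follows the argument of Nazarov (2003) and Chernozhukov et al. (2015). Let $C_i$ be the set of $z$ for which $i$ is the smallest maximizing index. Moving in direction $W_i$ raises $y_i/\sigma_i$ at least as fast as any $y_j/\sigma_j$, and so never leaves $C_i$.

Condition on the component of $z$ orthogonal to $W_i$. On the resulting line, $y_i/\sigma_i$ is normal with unit variance and nonnegative mean. The set $C_i\cap\{0<M\le\zeta\}$ has conditional probability at most $0.4\zeta$. If this set meets the line, then $C_i$ contains the entire part of the line where $y_i/\sigma_i>\zeta$, which has conditional probability at least $0.4$. Hence $\Pr(C_i\cap\{0<M\le\zeta\})\le\zeta\Pr(C_i)$. Sum over $i$. □

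**Lemma 3 (Firing patterns).** *If $\|R\|\le\lambda$, the firing pattern $\xi$ of $x\sim P$ satisfies $\mathrm{Cov}(\xi)\preceq\lambda\,\mathrm{diag}(\alpha)$.*

*Proof.* Expand $\xi_i$ in orthonormal Hermite polynomials of $(y_i-b_i)/\sigma_i$. Let $D_k$ be the diagonal matrix of degree-$k$ coefficients. Then $\mathrm{Cov}(\xi)=\sum_{k\ge1}D_kR^{\circ k}D_k$, where $\circ$ denotes the entrywise product. The Schur product theorem gives
$$\lambda I-R^{\circ k}=(\lambda I-R)\circ R^{\circ(k-1)}\succeq0 .$$
Finally, $\sum_{k\ge1}D_k^2\preceq\mathrm{diag}(\alpha)$. □

**Lemma 4 (Positive part).** *Let $\nu_i$ be the law of $x_i$ given $x_i>0$, with mean $\mu_i$ and standard deviation $v_i$. Its density is at most $1/v_i$. With absolute constants,*
$$|\mu_i-(b_i)_+|\le C\sigma_i,\qquad \sigma_i\asymp v_i\sqrt{\log(10/\alpha_i)} .$$

*Proof.* The density bound holds for every log-concave law on the line (Lovász and Vempala, 2007, Lemma 5.5). For the rest, take $\sigma_i=1$.

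If $b_i\ge0$, the conditional density of $x_i-b_i$ is at most twice the standard normal density. Its mean is therefore bounded, and its variance is bounded above and below.

If $b_i=-h<0$, put $r=1/(1+h)$. The conditional density of $x_i/r$ is proportional to $\exp(-(1-r)t-r^2t^2/2)$ on $t>0$. This function lies between $e^{-t-t^2/2}$ and $e^{1/2-t}$, so $\mu_i\le Cr$ and $v_i\asymp r$. Finally, $\log(10/\Phi(-h))\asymp(1+h)^2$. □

**Lemma 5 (Chen, Dafnis and Paouris, 2015, Theorem 1).** *Let $Z_1,\dots,Z_k$ be jointly Gaussian standard normal variables with covariance at most $\lambda I$. For nonnegative measurable $f_i$,*
$$\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^\lambda\big)^{1/\lambda}.$$

## 8 Proof of Proposition 1

Consider the events $\{x_i\in B,\,x_j\in B'\}$, where $B$ and $B'$ are unions of at most two intervals. By Lemma 1 and a union bound over $(i,j)$, with probability at least $1-\delta/2$ we have $|\hat P-pP|\le\zeta/100$ on all of them. Assume this, and recall that $2p-1\ge100\zeta$.

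**A feasible candidate near the truth.** The intervals $(b_i,b_i+\zeta\sigma_i/4]$ and $(b_i+\sigma_i,b_i+\sigma_i+\zeta\sigma_i/4]$ each have $pP$-mass above $\zeta/100$, so each contains an observation. This gives a candidate $(\tilde\beta,\tilde\sigma)$ with
$$0\le\tilde\beta-b_i\le\zeta\sigma_i/4,\qquad|\tilde\sigma-\sigma_i|\le\zeta\sigma_i/4 .$$
Its law is within $\zeta/2$ of the true marginal in total variation. Hence it is feasible.

**Structure of the feasible candidates.** A candidate $(\beta,\sigma)$ puts probability at least $1-\zeta$ on its *window* $[\beta-\sigma/\zeta,\beta+\sigma/\zeta]$. It is positive with probability at least $1/2$, and its density on $(0,\infty)$ is at most $0.4/\sigma$. Three facts follow for feasible candidates.

(i) Each window has empirical mass at least $p-2\zeta>1/2$. Any two windows therefore meet, so $|\beta-\beta'|\le2\max(\sigma,\sigma')/\zeta$.

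(ii) If $\sigma'\ge\sigma/\zeta^2$, then $\beta\le\sigma/\zeta$. Otherwise the window of $(\beta,\sigma)$ lies in $(0,\infty)$ and has probability at most $\zeta$ under the other candidate. The window and its complement would then have empirical masses at least $p-2\zeta$ and $p-3\zeta$, whose sum exceeds one.

(iii) There are no three candidates whose scales increase by a factor of at least $\zeta^{-2}$ at each step. Suppose there were, and let $t_1<t_2$ be $2/\zeta$ times the two smaller scales. By (ii), the three candidates put probabilities at least $1-\zeta$, $1/2-2\zeta$ and $1/2-\zeta$ on $[0,t_1]$, $(t_1,t_2]$ and $(t_2,\infty)$, respectively. Feasibility gives total empirical mass at least $2p-7\zeta>1$.

**True labels.** For an ambiguous neuron, (iii) shows that either $\tilde\sigma<\zeta^{-2}\sigma_i^{\rm lo}$ or $\tilde\sigma>\zeta^2\sigma_i^{\rm hi}$. Define $c_i^*$ to be low in the first case and high in the second.

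In the first case, $\tau_i>\zeta^{-2}\tilde\sigma$, and (ii) gives $b_i\le\tilde\beta\le\tilde\sigma/\zeta$. In the second, $\tau_i<\zeta^2\tilde\sigma$. This proves (2).

The candidate with the true label has scale within a factor $\zeta^{-8}$ of $\tilde\sigma$. So does the output for an unambiguous neuron. By (i), each $\zeta^{-10}$-recovers its neuron.

**Linking.** By (2), $P(x_i\notin A_i(c_i^*))\le\zeta$. Thus the true pair of labels is always admissible.

Suppose three pairs were admissible for $(i,j)$. One of them, with event $U$, differs from a second only at $i$ and from the third only at $j$. Call the other two events $U'$ and $U''$. Since $A_i({\rm lo})\cap A_i({\rm hi})=\{0\}$, and likewise for $j$, the sets
$$U,\qquad U'\cap\{x_i>0\},\qquad U''\cap\{x_j>0\}$$
are pairwise disjoint. Their empirical masses sum to at least $2p-9\zeta>1$, a contradiction.

So at most two pairs are admissible. A label on which they agree is true. If they agree nowhere, they are the true pair and its opposite. Each case of Step 2 therefore fixes only true labels and preserves $c_F^*\in\{c,\bar c\}$. □

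## 9 Proof of Proposition 2

Let $G$ be the set of inliers and $g=|G|/N\ge p-\omega\ge1/2$. Write $\hat P[f]=\frac1N\sum_{n\in G}f(x^n)$.

**The inliers are feasible.** Take $u=\mathbf 1_G$ and $w=\mathbf 1_{G\times G}$. The left side of (1) is then $2(g\hat P[\xi\xi^{\mathsf T}]-aa^{\mathsf T})$. By (3), this matrix is entrywise within $8\omega$ of $2p^2\mathrm{Cov}(\xi)$. By Lemma 3, it is at most
$$2\lambda\,\mathrm{diag}(a_i+5d\omega)\preceq2\lambda\,\mathrm{diag}(a_i+\rho/d).$$
The other constraints clearly hold.

Let $k_S=\sum_{i\in S}\xi_i$. Testing the last inequality on the indicator vector of $S$ gives
$$\hat P\big[(k_S-a_S/g)^2\big]\le2\lambda(a_S+\rho)\qquad\text{for every }S.\tag{4}$$

**Most inliers receive weight.** From now on, $(u,w)$ is the computed solution. Let $E=\{n\in G:u_n<\rho^2\}$. Mix this solution with the inlier solution, giving the latter weight $t=4\rho^2$. The mixture is feasible. Each $\sqrt{u_n}$ falls by at most $t$, and for $n\in E$ it rises by at least $\rho$. Near-optimality gives $\rho|E|/N-t\le t$, so $|E|/N\le8\rho$.

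**Underestimated rates.** Let $S=\{i:\hat a_i<\rho^3a_i\}$. For $i\in S$, the inliers outside $E$ that fire at $i$ have mass at most $\hat a_i/\rho^2\le a_i/2$. By (4) and Cauchy–Schwarz,
$$a_S/2\le\hat P[k_S\mathbf 1_E]\le16\rho\,a_S+\sqrt{16\rho\lambda(a_S+\rho)} .$$
If $a_S\ge\rho$, this gives $a_S/4\le\sqrt{32\rho\lambda a_S}$. In either case, $a_S\le512\lambda\rho$.

**Overestimated rates.** Suppose the neurons with $\hat a_i>\rho^{-2}a_i$ have $\sum a_i>\rho$. Choose a subset $S$ of them with $\rho<a_S\le2$. Then $\hat a_S:=\sum_{i\in S}\hat a_i>1/\rho$.

Markov's inequality gives $\hat P(k_S>8/\eta)\le\eta/4$. For each $n$, the weights $w_{nn'}/N$ on inliers $n'$ with $k_S(x^{n'})\le8/\eta$ therefore sum to at least
$$\big[(p-\omega)-(1-p+\omega)-\eta/4\big]u_n\ge\eta u_n/2 .$$
Testing (1) on the indicator vector of $S$ yields
$$\frac1N\sum_nu_n\big(k_S(x^n)-8/\eta\big)_+^2\le4\lambda\hat a_S/\eta .$$
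By Cauchy–Schwarz, $\hat a_S\le\rho+8/\eta+\sqrt{4\lambda\hat a_S/\eta}$. Hence $\hat a_S\le22\lambda/\eta<1/\rho$, a contradiction.

Take $S_0$ to consist of all underestimated and overestimated neurons. □

## 10 Proof of Theorem 1

Condition on a first batch for which Proposition 1 holds. This determines $F$, $c$ and the thresholds. By Hoeffding's inequality, with probability at least $1-\delta/2$ the second batch satisfies $|\hat P-pP|\le\zeta$ on the whole space and on all events $T_k(c)$ and $T_k(\bar c)$. By symmetry, assume $c=c_F^*$.

**The true labeling passes.** We claim that $P(x_{F_{k-1}}=0)\ge\zeta$ implies $P(T_k(c))\ge1-3\zeta$. There are three ways for $T_k(c)$ to fail.

- *A low neuron of $F_{k-1}$ exceeds its threshold.* Let $M$ be the maximum of $y_i/\sigma_i$ over these neurons. We have $\Pr(M\le0)\ge\zeta$ and, by Lemma 2, $\mathrm{Var}(M)\le1$. Chebyshev's inequality gives $\mathbb EM\le\zeta^{-1/2}$, and then $\Pr(M>1/\zeta)\le\zeta$. By (2), this failure requires $M>1/\zeta$.
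- *The $k$-th neuron is low and exceeds its threshold.* By (2), this has probability at most $\zeta$.
- *Some high neuron fires, but no high neuron exceeds its threshold.* By (2), the maximum of $y_i/\sigma_i$ over the high neurons then lies in $(0,\zeta]$. By Lemma 2, this has probability at most $\zeta$.

This proves the claim. Its conclusion gives $\hat Q(T_k(c))\ge p-4\zeta$, so $c$ passes test $k$.

**If the false labeling also passes, the prefix is often silent.** Suppose in addition that $\hat Q(T_k(\bar c))\ge p-4\zeta$. Outliers have mass at most $1-p+\zeta$. Hence $pP(T_k(\bar c))\ge2p-1-6\zeta$, and $P(T_k(\bar c))\ge s-12\zeta$.

Every neuron of $F_k$ is low in one labeling, so on $T_k(c)\cap T_k(\bar c)$ none exceeds its threshold. Every neuron is also high in one labeling, so all of them are then zero. Consequently,
$$P(x_{F_k}=0)\ge s-15\zeta\ge\zeta .$$

**Induction.** The empty prefix is always silent. The two steps above show that the true labeling passes every test that the algorithm reaches. If a test fails, the algorithm therefore fixes the true labels and flags nothing. If none fails, then $P(x_F=0)\ge s-\eta$. Accuracy outside $F$ follows from Proposition 1.

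Step 1 has at most $N^2$ candidates per neuron. Feasibility needs checking only on open intervals whose endpoints are observations or $\pm\infty$. Step 2 examines at most $d$ pairs of neurons, and the events in Step 3 can be updated one neuron at a time. The total time is $d\cdot\mathrm{poly}(N)$. □

## 11 Proof of Theorem 2

Products of intervals have VC dimension $2d$. Thus (3) holds with probability at least $1-\delta$ once $N\ge C\omega^{-2}(d+\log(1/\delta))$. Assume (3), and take $S_0$ from Proposition 2. For $i\notin S_0$,
$$\rho^7a_i\le q_i\le\rho^2a_i,\qquad a_i\ge\rho^3/d,\qquad\omega\le\rho^9a_i .$$

**Where the inliers lie.** Fix $i\notin S_0$. If $B\subset(0,\infty)$ is a union of at most two intervals and $\nu_i(B)\le\rho^9$, then
$$\hat P(x_i\in B)\le a_i\nu_i(B)+3\omega\le\rho q_i .$$
Let $J_i=[\mu_i-\rho^{-5}v_i,\ \mu_i+\rho^{-5}v_i]$. Chebyshev's inequality and the density bound in Lemma 4 give two facts.

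(A) The inliers with a positive value outside $J_i$ have mass at most $\rho q_i$.

(B) An interval holding positive inlier values of mass above $\rho q_i$ meets $J_i$ and has length above $\rho^9v_i$.

**Cost of cancellation.** Consider a step at $i\notin S_0$. If $I$ has inlier mass above $\rho q_i$, then $I^*\supseteq J_i$ by (B), and (A) applies to the complement of $I^*$. So one of the two sides always has inlier mass at most $\rho q_i$.

The step therefore removes outlier mass at least $(1-\rho)q_i$ and inlier mass at most $(1+\rho)q_i$. All such steps together remove inlier mass at most
$$\frac{1+\rho}{1-\rho}(1-p+\omega)\le1-p+3\rho .\tag{5}$$

**Neurons that survive are recovered.** Let $D$ be the set of $i\notin S_0$ whose firing inliers have total remaining mass below $2q_i$ at termination. Take $i\notin S_0\cup D$.

By (A), the positive values in $J_i$ retain mass at least $q_i$. So $I_i$ exists and $|I_i|\le2\rho^{-5}v_i$. Since cancellation has stopped, the positive values outside $I_i^*$ have mass below $q_i$. Hence $I_i^*$ holds positive inlier values of mass above $q_i$, and (B) applies to it. Using $|I_i^*|\le\rho^{-16}|I_i|$, we obtain
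$$\rho^{25}v_i\le|I_i|\le2\rho^{-5}v_i,\qquad|\min I_i-\mu_i|\le\rho^{-22}v_i .$$

Moreover, $\hat a_i/\alpha_i\in[\rho^3/3,\,2\rho^{-2}]$. The numbers $\log(10/\hat a_i)$ and $\log(10/\alpha_i)$ are both at least one, so they agree within a factor $C\log(1/\rho)$. By Lemma 4, $\hat\sigma_i$ is within a factor $\rho^{-C}$ of $\sigma_i$. The other two conditions of Definition 1 follow by cases.

- If $\hat a_i<\rho^4$, then $\alpha_i<1/2$. Both $b_i$ and $\hat b_i$ are negative, and the estimated firing probability is $\hat a_i$.
- Otherwise $\alpha_i\ge\rho^6/2$, and the estimated firing probability is at least $1/2$. Lemma 4 gives $|\hat b_i-(b_i)_+|\le\rho^{-C}\sigma_i$.

Thus every lost neuron lies in $S_0\cup D$.

**The lost neurons are often jointly silent.** Let $D'\subseteq D$ satisfy $a_{D'}\le2/\rho$. Inliers that fire in $S_0$ have original mass at most $513\lambda\rho$. All other inliers lose mass only in the steps counted by (5). Those that fire in $D'$ retain mass at most $\sum_{i\in D'}2q_i\le4\rho$. Therefore
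$$\hat P(x_{S_0\cup D'}=0)\ge(p-\omega)-513\lambda\rho-(1-p+3\rho)-4\rho\ge2p-1-521\lambda\rho .\tag{6}$$

Suppose $a_D>1/\rho$. Choose $D'\subseteq D$ with $1/\rho<a_{D'}\le2/\rho$. By (4),
$$\hat P(x_{D'}=0)\le2\lambda(a_{D'}+\rho)/a_{D'}^2\le4\lambda\rho .$$
This contradicts (6), because $2p-1\ge2000\lambda\rho$. So (6) applies with $D'=D$. Using (3) once more,
$$P(x_{S_0\cup D}=0)\ge s-1044\lambda\rho\ge s-\eta .$$

**Running time.** Step 1 maximizes a concave function under linear and semidefinite constraints. The feasible region is bounded. It contains a ball of inverse-polynomial radius around the point $u_n=\rho/d^2$, $w_{nn'}=(1-\omega/2)u_n$, so the ellipsoid method solves the program in polynomial time. Step 2 performs at most $d/\rho^5$ cancellations, each found among $dN^2$ intervals. □

## 12 Proof of Corollary 1

Apply Lemma 5 to the indicators of $\{y_i\le0\}$. For every set $S$,
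$$P(x_S=0)\le\prod_{i\in S}(1-\alpha_i)^{1/\lambda}.$$
Theorems 1 and 2 now give the first claim.

If $b\ge0$, then $\alpha_i\ge1/2$, so $|F|\le\lambda\log_2(1/(s-\eta))$. This is below $k^*+1$ for small $\eta$. To dispense with flags, use $c$ on $\lfloor|F|/2\rfloor$ neurons of $F$ and $\bar c$ on the others. One of the two labelings is true, so at most $\lceil|F|/2\rceil$ neurons are lost. □

## 13 Proof of Theorem 3

Let $P'$ be the law of the rescaled network. For a common input $z$, the two networks are silent on $S$ together, and then their outputs coincide. Hence $P$ and $P'$ agree on $\{x_S=0\}$. The measure
$$pP+pP'|_{\{x_S\ne0\}}$$
dominates both $pP$ and $pP'$. Its mass is $p\,(2-P(x_S=0))\le p(2-s)=1$. Placing any missing mass at the origin gives a valid contamination of both networks.

The scales of a neuron in $S$ differ by the factor $2K^2$, so no estimate $K$-recovers it for both networks. For (a), the two success events occur together with probability at least $1-2\delta$, and on their intersection all of $S$ is flagged. For (b), the numbers of neurons of $S$ lost under the two networks always sum to at least $|S|$. One of these numbers is therefore at least $\lceil|S|/2\rceil$ with probability at least $1/2$. □
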